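# The Depth–Width Price of Equivariance in Local Learning from 3D Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric vector perceptrons (GVPs) were proposed to make graph neural networks rotation-equivariant without weakening them. Universality theorems do not say whether this is possible at comparable size. We determine the worst-case cost for local message passing and invariant per-node prediction, on 3D structures with separated nodes, short undirected edges, and a frame at each node. For any $k\ge2$, every unconstrained ReLU network with $L$ layers is matched, up to any fixed excess risk, by a vector-gated GVP-GNN with scalar embeddings of the node index that is $O(k\log k)$ times wider and $O(1+\log L/\log k)$ times deeper. On densely packed structures both factors can be constant. At finite precision we prove a corresponding lower bound for all local networks with equivariant layers, of any tensor order. To match unconstrained networks with $O(\log L)$ bits per node, they need in the worst case $L^{\Omega(1)}$ bits if their depth is $O(L)$, and depth $\Omega(L\log L/\log\log L)$ if they use polylogarithmically many bits. The GVP-GNN attains this depth. The hard structures are synthetic, and the bounds are asymptotic in $L$.

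## 1 Introduction

The properties of a macromolecule do not depend on its orientation, and many architectures for learning from structure build this fact into every layer. The GVP-GNN of Jing et al. (2021a) does so using only scalar and vector features. Its authors identified the main difficulty as keeping all the expressive power of a graph neural network (GNN) while respecting rotations. They argued that vectors help because they travel across the graph in one common coordinate system, and they offered vectors as a light alternative to higher-order tensors. Since then, several successful models have dropped equivariant layers (Pozdnyakov & Ceriotti, 2023; Abramson et al., 2024).

How much does the constraint cost? Suppose an unconstrained network, which reads raw coordinates, solves a rotation-invariant task. We ask how large an equivariant network must be to solve it equally well. The unconstrained network has one resource that the equivariant network lacks: all its nodes share the laboratory axes. These axes say nothing about the label, but they let distant nodes make the same arbitrary choice without communicating.

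We measure this resource for local networks making per-node predictions, on structures that have the packing constraints and residue frames of a protein backbone. First, we show that a gated GVP-GNN, given scalar embeddings of the node index, can *elect* shared frames and run any unconstrained ReLU network inside them. At a constant factor in width, this costs a logarithmic factor in depth, independently of the size of the molecule (Theorem 1). Second, we construct synthetic tasks on which every finite-precision network with equivariant layers pays a comparable price (Theorem 2).

The two bounds meet. Suppose the unconstrained network has $L$ layers, at least a certain constant width, and at least $\log L$ bits of precision. Give the equivariant network $P$ bits per node, with $P$ at least the square of the original number. Then the worst-case depth it needs is

$$\Theta\!\left(L\left(1+\frac{\log L}{\log P}\right)\right).$$

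Scalars and vectors achieve this depth, and higher-order tensors improve it by at most a constant factor (Corollary 3).

## 2 Related Work

Earlier work bears on our question through *universality*, *frames*, and *distributed computation*.

**Universality.** Jing et al. (2021a;b) gave approximation theorems for GVPs. Later work studies which structures geometric GNNs can distinguish (Joshi et al., 2023; Sverdlov & Dym, 2025), and Dym et al. (2026) give a complete scalar–vector architecture on fully connected graphs. These results do not compare an equivariant network with a given efficient unconstrained one. Siegel et al. (2026) prove that several equivariant models and ordinary ReLU networks have the same approximation rates on Hölder classes, and suggest that a finer analysis may be needed to expose a gap. Theorem 2 exhibits such a gap for local networks.

**Frames.** A network can be symmetrized by evaluating it in frames computed from the input (Puny et al., 2022; Dym et al., 2024). A frame for the whole molecule destroys locality. The closest work to ours is that of Pozdnyakov & Ceriotti (2023), who use local frames. They observe that applying these directly to a GNN recomputes each message in the frames of every atom in the receptive field. That overhead can be of order $L^3$.

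**Distributed computation.** Loukas (2020) derived depth–width bounds for GNNs from communication complexity. Our election is the random-start clustering of Miller et al. (2013), which goes back to Linial & Saks (1993). Ghaffari (2015) used clusterings to remove shared randomness from distributed algorithms, and we treat a shared frame in the same way. The lower bound cannot be a separation of public from private randomness (Newman & Szegedy, 1996), because it holds even when nodes have identifiers and shared scalars. It borrows three ideas: information-theoretic direct sums (Chakrabarti et al., 2001), Chang's lemma as applied to many-player protocols (Chang, 2002; Hosseini et al., 2019), and correlation decay for local algorithms on trees (Backhausz et al., 2015).

## 3 Methods

Logarithms are to base 2. We fix a cutoff $r\ge1$, and implied constants may depend on it.

### 3.1 Representations of Structures

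A *structure* $X$ is an undirected graph on nodes $1,\dots,n$. Node $i$ has a position $x_i\in\mathbb R^3$, a frame $O_i\in SO(3)$, and scalar features $a_i$. Each ordered adjacent pair has scalar features $e_{ij}$. We require that:

- distinct nodes are at distance at least $1$;
- edges have length at most $r$;
- $\|a_i\|,\|e_{ij}\|\le1$.

After a choice of units, this covers protein backbones with their residue frames and a radius graph or a symmetrized nearest-neighbor graph. The rotated structure $RX$ has positions $Rx_i$ and frames $RO_i$. By volume, the set $B(i,t)$ of nodes within $t$ hops of $i$ satisfies

$$|B(i,t)|\le(1+2rt)^3. \tag{1}$$

In particular, degrees are bounded.

### 3.2 Network Architectures

A network of *depth* $L$ computes states $h_i^0=\phi_0(a_i,O_i)$ and, for $t=1,\dots,L$,

$$h_i^t=\phi_t\Big(h_i^{t-1},\ \sum_{j\sim i}\psi_t(h_i^{t-1},h_j^{t-1},e_{ij},x_j-x_i)\Big). \tag{2}$$

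Its output at $i$ is a fixed block of coordinates of $h_i^L$. Its *width* is the largest dimension of an input, state, message, or hidden layer. We consider three classes.

**Unconstrained networks.** The maps $\phi_t,\psi_t$ are ReLU multi-layer perceptrons (MLPs) on raw coordinates.

**GVP-GNNs.** The maps are stacks of vector-gated GVPs (Jing et al., 2021b). Such a GVP sends scalars $\mathbf s$ and vectors $\mathbf V$ to

$$\mathbf s'=\sigma(\mathbf u),\qquad \mathbf V'=\operatorname{sigmoid}(\mathbf W_g\mathbf u+\mathbf b_g)\odot\mathbf W_\mu\mathbf W_h\mathbf V,$$

where $\mathbf u=\mathbf W_m[\,\|\mathbf W_h\mathbf V\|;\mathbf s\,]+\mathbf b$, norms and gates act row-wise, and $\sigma$ is ReLU or the identity. Edge vectors and the columns of $O_i$ enter as vector channels. Node $i$ also receives a *tag*, a list of scalars that depends only on the index $i$. Tags are parameters, like a learned positional embedding, and do not affect rotation equivariance. We use no dropout or layer normalization.

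**Equivariant networks.** The states at layer $t$ carry any orthogonal representation $\rho_t$ of $SO(3)$, and the output coordinates are invariant. The initial state is any equivariant Borel function of $(a_i,O_i)$. Each later state is any equivariant Borel function of the previous states of the node and its neighbors and of the incident edge inputs. These functions may depend on the node indices. This class contains GVP-GNNs, as well as local tensor, attention, many-body, and frame-based networks.

### 3.3 Frame Election

To imitate a network of depth $L$ at node $i$, it suffices that all nodes of $B(i,L)$ use the same frame. Algorithm 1 tries to arrange this by spreading the frames of a few leaders through the vector channels.

---

**Algorithm 1: One election**, with integer parameters $S,\ell\ge1$.

*Tags.* Some nodes $c$ are candidates and have a start time $s_c\in\{1,\dots,S+1\}$. Other nodes have $s_c=0$. Each node has a color in $\{0,1\}^\ell$. Its own *word* is its color followed by the complement of its color.

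1. In each round $t=1,\dots,S+2L+1$, every unreached node $j$ acts as follows.
   - If some neighbors were reached earlier, then $j$ becomes reached. It stores the mean $F_j$ of their stored matrices and the bitwise OR of their stored words.
   - Otherwise, if $s_j=t$, then $j$ becomes reached as a *leader*. It stores $F_j=O_j$ and its own word.
2. Unreached nodes store the all-ones word. For $L$ rounds, every node ORs its stored word with those of its neighbors.
3. A node *accepts* if no position is set in both halves of its stored word.

---

Our GVP-GNN holds several elections in parallel. For each one, it runs a copy of the unconstrained network on scalar channels, with geometric inputs expressed in the elected frames. Each node reports the result from the first election that it accepts.

## 4 Evaluation Metrics and Tasks

**Precision.** An exact real number can encode unlimited information, so we account for precision. In a *$b$-run* of a network, each input may be perturbed whenever it is read, and each state may be perturbed after it is computed, by at most $2^{-b}$ in Euclidean norm. Arithmetic within a layer is exact. A network has *precision* $b$, a positive integer, if all states in all $b$-runs on all structures have norm at most $2^b$. We call width times precision the number of *bits per node*.

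**Risk.** A *task* consists of a Borel loss with values in $[0,1]$ and a distribution of triples $(X,i,y)$ that is invariant under $X\mapsto RX$. Here $i$ is the node being scored and $y$ is its label. The network is not told $i$. Its risk is

$$\mathcal R_b=\mathbb E\ \sup_{b\text{-runs}}\ \operatorname{loss}(\text{output at }i,\ y).$$

**Spread.** A task has *spread* $\Gamma$ at scale $L$ if there is $n_0\ge1$ such that, almost surely,

$$|B(i,L)|\ge n_0\quad\text{and}\quad |B(i,aL)|\le\Gamma a^3n_0\ \text{ for all integers }a\ge1.$$

By (1), every task has spread $(3rL)^3$. A *densely packed* task, where $|B(i,L)|\ge cL^3$ for a constant $c>0$, has spread $O(1)$.

## 5 Results

**Upper bound.** GVP-GNNs can replace unconstrained networks with little overhead.

**Theorem 1.** *Let $\mathcal U$ be an unconstrained network of depth $L\ge1$, width $w$, and precision $b$. Let $k\ge2$ and $0<\epsilon<1/2$. For every task with spread $\Gamma$ at scale $L$, there is a GVP-GNN $\mathcal G$, gated and tagged as in Section 3.2, of depth, width, and precision*

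$$T=O\Big(L\Big(1+\frac{\log\Gamma}{\log k}\Big)\Big),\qquad W=O\Big(k\log\tfrac1\epsilon\,\big(w+\log\tfrac k\epsilon\big)\Big),\qquad b'=2b+O(\log(TW)),$$

*such that $\mathcal R_{b'}(\mathcal G)\le\mathcal R_b(\mathcal U)+\epsilon$. Its GVP stacks are at most a constant number of layers deeper than the MLPs of $\mathcal U$.*

The proof is in Appendix A. The depth and width do not depend on $b$. Every unconstrained network has precision $b$ for large $b$, and for a continuous loss $\mathcal R_b(\mathcal U)$ tends to its risk in exact arithmetic. For such losses, the same depth and width bounds therefore hold in exact arithmetic.

**Lower bound.** The overhead is not specific to our construction or to vector features.

**Theorem 2.** *There are absolute constants $c,w_0>0$ with the following property. For all integers $L\ge2$ and $\alpha\ge1$ there is a binary classification task, whose label is a rotation-invariant function of $(X,i)$, such that:*

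1. *an unconstrained network of depth $L$, width $w_0$, and precision $\lceil\log L\rceil$ has risk at most $0.03$;*
2. *every equivariant network (Section 3.2) of depth at most $\alpha L$, width $W$, and precision $b$ with $\mathcal R_b<0.45$ satisfies*

$$Wb\ \ge\ \frac c\alpha\,L^{1/(120\alpha)}.$$

In this task, many *stores* hold bits attached to directions in space. A *reader* needs the parity of one bit from each of several stores. Any direction will do, provided that all these stores use the same one. An unconstrained network picks the direction closest to a laboratory axis. In an equivariant network the stores must coordinate, and we connect them so that most of them cannot. The proof is in Appendix B.

**The trade-off.** Fix $L,w,b,P$. Let $T^*$ be the least number with the following property. For every task and every unconstrained network of depth $L$, width at most $w$, and precision $b$, some equivariant network of depth at most $T^*$ with at most $P$ bits per node has risk at most $0.1$ higher.

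**Corollary 3.** *For sufficiently large $L$, and all $w\ge w_0$, $b\ge\log L$, and $P\ge(wb)^2$,*

$$T^*=\Theta\big(L(1+\log L/\log P)\big).$$

*The same holds if the equivariant network is required to be a gated, tagged GVP-GNN.*

The proof is in Appendix C, and Table 1 lists three regimes.

*Table 1: Equivariant networks trade depth against width. The unconstrained network has depth $L$, width $w_0$, and precision $\lceil\log L\rceil$.*

| Bits per node | Worst-case depth |
|---|---|
| $\log^C L$, fixed $C\ge3$ | $\Theta(L\log L/\log\log L)$ |
| $2^{\sqrt{\log L}}$ | $\Theta(L\sqrt{\log L})$ |
| $L^\delta$, fixed $0<\delta\le1$ | $\Theta(L/\delta)$ |

**Role of packing.** The price is small because atoms occupy volume. On densely packed tasks, Theorem 1 with $k=2$ and fixed $\epsilon$ gives constant overhead in both depth and width. If nodes are instead allowed to overlap, the bound of Theorem 2 becomes $\alpha Wb\ge cL^{1/4}$, even with unit edges and degrees at most three (Appendix C). The overhead in depth or in bits must then be polynomial.

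## 6 Conclusion

For local per-node prediction on framed 3D structures, we determined the worst-case depth cost of equivariant layers up to a constant factor, over the range of budgets in Corollary 3. The cost is at most logarithmic, it cannot always be avoided, and gated, tagged GVPs attain it. In this sense vectors are as efficient as tensors of any order.

The results concern representation and say nothing about training or sample complexity. The hard structures obey packing constraints but are not proteins, and the constants in the lower bound are far from practical depths. Networks with global attention can broadcast a frame and fall outside our model. It remains to find the best exponent in Theorem 2 and to treat structures without node frames.

## Appendix A: Simulation by Geometric Vector Perceptrons

We first analyze elections with random tags, then implement them with GVPs, and finally fix the tags.

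### A.1 Success of an Election

For a leader $j$, let $A(j)=\{j\}$. For any other reached node $j$, let $A(j)$ be the union of the sets $A(\cdot)$ of the neighbors that it copied. An election is *coherent at $i$ with leader $c$* if every $j\in B(i,L)$ is reached and has $A(j)=\{c\}$. In that case $F_j=O_c$ throughout $B(i,L)$.

Let $a$ be the least positive integer with $\Gamma(3a+3)^3k^{-a}\le1/(8k)$, so that $a=O(1+\log\Gamma/\log k)$. Put $S=a(2L+1)$ and $\eta=k^{-1/(2L+1)}$. Independently for each index $c$, make $c$ a candidate with probability $1/n_0$, draw a uniform color, and draw an integer $\delta_c\ge0$ with $\Pr(\delta_c\ge t)=\eta^t$. Give candidates the start time $s_c=1+\max(S-\delta_c,0)$.

**Lemma 1.** *Fix $(X,i)$ satisfying the spread bounds. The election is coherent at $i$ with probability at least $1/(2k)$. If it is coherent, $i$ accepts. The probability that it is not coherent and $i$ accepts is at most $2^{-\ell}$.*

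*Proof.* By induction on rounds, node $j$ is reached at time $\min_c(s_c+\operatorname{dist}(c,j))$, provided that this is at most $S+2L+1$. The minimum is over candidates, and $A(j)$ consists of minimizers.

With probability at least $1-1/e$, the ball $B(i,L)$ contains a candidate. Fix such a candidate set, and let $C$ be its intersection with $B(i,S+3L)$. Put $Y_c=\delta_c-\operatorname{dist}(c,i)$ and $M_c=\max_{c'\in C\setminus\{c\}}Y_{c'}$. Conditioning on $M_c$ gives

$$\Pr(Y_c\ge M_c+2L+1)\ \ge\ \eta^{2L+1}\Pr(Y_c\ge M_c).$$

As $c$ ranges over $C$, the events on the left are disjoint and those on the right cover all outcomes. So with probability at least $1/k$, some $c\in C$ leads by at least $2L+1$.

Suppose also that $\delta_{c'}\le S$ for all $c'\in C$. Then $s_{c'}+\operatorname{dist}(c',i)=S+1-Y_{c'}$ on $C$. At $c$ this quantity is at most $S+L+1$, and for candidates outside $C$ it is at least $S+3L+2$. Thus $c$ beats every other candidate at $i$ by at least $2L+1$. It is therefore the unique minimizer at every node of $B(i,L)$, and all these nodes are reached in time.

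Since $S\le3aL$, the probability that some candidate in $B(i,S+3L)$ has $\delta_{c'}>S$ is at most $\Gamma(3a+3)^3\eta^S\le1/(8k)$. Coherence thus has probability at least $(1-1/e-1/8)/k\ge1/(2k)$.

If a node of $B(i,L)$ is unreached, then $i$ rejects. Otherwise $i$ accepts exactly when all leaders in $\bigcup_{j\in B(i,L)}A(j)$ have the same color. This set is independent of the colors, which proves the last two claims. ∎

### A.2 Implementation

**Lemma 2.** *Consider $\kappa$ parallel elections. For each $Q\in SO(3)$ there is a GVP-GNN $\mathcal G_Q$ of depth $T=S+4L+2$, width $W=O(\kappa(w+\ell))$, and precision $b'=2b+O(\log(TW))$ with the following property. If the first election accepted by $i$ is coherent at $i$ with leader $c$, then the output at $i$ of every $b'$-run of $\mathcal G_Q$ on $X$ is the output at $i$ of some $b$-run of $\mathcal U$ on $QO_c^\top X$.*

*Proof.* We use three operations.

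*Scalar MLPs and linear maps.* A GVP stack can apply any ReLU MLP to its scalars. With constant gates it can simultaneously take linear combinations of its vectors.

*Exact gating.* Let $\lambda$ range over a fixed finite subset of $[0,1]$. There is a piecewise linear function $g$ with $\operatorname{sigmoid}(g(\lambda))=(1+\lambda)/4$ on this set. Then $\lambda\mathbf v=4\operatorname{sigmoid}(g(\lambda))\mathbf v-\mathbf v$.

*Inner products.* If $\|\mathbf u\|=1$, $\|\mathbf z\|\le r$, and $M\ge2r$, then $0\le\|M\mathbf u+\mathbf z\|-M-\langle\mathbf u,\mathbf z\rangle\le r^2/M$. Hence, for $\mathbf u',\mathbf z'$ within $\xi$ of $\mathbf u,\mathbf z$,

$$\big|\,\|M\mathbf u'+\mathbf z'\|-M-\langle\mathbf u,\mathbf z\rangle\big|\le(M+1)\xi+r^2/M. \tag{3}$$

Take $M=2^{b+3}r^2$. Choose $b'$ so that $\xi:=(T+2)2^{-b'}\le2^{-b-3}/(M+1)$. The right side of (3) is then at most $2^{-b-2}$.

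Each node copies $a_j$, $O_j$, and its start times from layer to layer, so they stay within $\xi<1/4$ of their true values. Every layer first restores the bits that it uses by a piecewise linear threshold, and tests $s_j=t$ by a trapezoid function. All discrete steps of Algorithm 1 are thus exact.

In step 1, the summed messages give the number of reached neighbors and the sums of their words and matrices. Thresholding gives the OR. Degrees are bounded, so exact gating gives the mean and chooses among the mean, $O_j$, and the old value. Averaging does not increase errors, so every column of $F_j$ stays within $\xi$ of its exact value. The elections take $S+3L+1$ layers.

The remaining $L+1$ layers run one copy of $\mathcal U$ per election, beginning with $\phi_0$. In place of $O_j$ and $x_l-x_j$, node $j$ supplies $QF_j^\top O_j$ and $QF_j^\top(x_l-x_j)$, with the inner products estimated as in (3). We clip each coordinate of every simulated state to $[-2^b,2^b]$. All states of $\mathcal G_Q$ then have norm $O(\sqrt W(2^b+T))$, which is at most $2^{b'}$ for a suitable $b'$ of the stated size.

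In a coherent election, the inputs supplied on $B(i,L)$ are within $3\cdot2^{-b-2}<2^{-b}$ of those of $QO_c^\top X$. By induction on $t$, the simulated states of layer $t$ on $B(i,L-t)$ belong to a $b$-run of $\mathcal U$ on that structure. Clipping leaves them unchanged because $\mathcal U$ has precision $b$.

The last update also selects the output. If $z_1,\dots,z_\kappa$ are the acceptance bits, then $\chi_p=\operatorname{ReLU}(z_p-\sum_{p'<p}z_{p'})$ marks the first accepted election. For $|y|\le2^b$,

$$\chi_py=\operatorname{ReLU}(y-2^b(1-\chi_p))-\operatorname{ReLU}(-y-2^b(1-\chi_p)).$$

We apply this to the outputs of copy $p$ and sum over $p$. All added operations have constant depth and total width $O(\kappa(w+\ell))$. ∎

### A.3 Proof of Theorem 1

Use $\kappa=\lceil2k\ln(2/\epsilon)\rceil$ independent elections with $\ell=\lceil\log(2\kappa/\epsilon)\rceil$. By Lemma 1, except with probability $(1-1/(2k))^\kappa+\kappa2^{-\ell}\le\epsilon$, node $i$ accepts some election and the first one it accepts is coherent. Let $c$ be its leader, and set $c=i$ in the exceptional case.

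Draw $Q$ uniformly from $SO(3)$, independently of everything else. Then $QO_c^\top$ is uniform and independent of $(X,i,y)$, so $(QO_c^\top X,i,y)$ has the distribution of the task. By Lemma 2, the mean of $\mathcal R_{b'}(\mathcal G_Q)$ over $Q$ and the tags is at most $\mathcal R_b(\mathcal U)+\epsilon$. Some fixed choice of $Q$ and tags does at least as well as the mean. ∎

## Appendix B: Lower Bound for Equivariant Networks

The proof of Theorem 2 has three steps after the construction. A store can reveal only a little about a typical block of its data. The short parities that it reveals involve only a few directions. Finally, equivariance and locality prevent the stores adjacent to a reader from agreeing on a direction.

### B.1 Synthetic Task

Set $D=\lfloor L^{1/(120\alpha)\cdot 2}\rfloor=\lfloor L^{1/(60\alpha)}\rfloor$. If $D<500$, a task with constant label proves the theorem for small $c$. Assume therefore that $D\ge500$.

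Erdős & Sachs (1963) proved that, for $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ on at most $4\sum_{t=1}^{g-2}(D-1)^t\le D^g$ vertices. Take $g=10\alpha+6$, and let $H$ be the bipartite double cover of such a graph. It is $D$-regular, has girth at least $g$, and has $N\le D^g$ vertices on each side. Call the two sides *stores* and *readers*. Put $K=200N^2D^2$ and $m=\lfloor L/8\rfloor$. Since $L\ge D^{3g+5}$,

$$2N(2D+K+2)\le4NK\le4D^{3g+3}\le m.$$

**Geometry.** For $u\in\mathbb Z_K$, let $Z(u)$ be the rotation by $2\pi u/K$ about the vertical axis. Give every vertex and edge of $H$ an independent uniform *angle* $\theta\in\mathbb Z_K$, and write $\Theta$ for all the angles. An angle specifies the half-plane at azimuth $2\pi\theta/K$ bounded by the axis. All paths below have unit steps.

- Number the vertices of $H$ as $p=0,\dots,2N-1$, and let $z_p=p(2D+K+2)$. The *hub* of $p$ is the path on the axis from height $z_p$ to height $z_p+2D$. Its top node is the *root*. Its nodes at heights $z_p+2l$, $0\le l<D$, are *ports*, one for each incident edge.
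- The *arm* of $p$ runs horizontally from the root to radius $2m$ in the half-plane $\theta_p$.
- On the arm of a store $v$, a *tooth* of $K$ further nodes rises vertically from the *base* at radius $2j$, for each $j=1,\dots,m$. The arm and teeth, without the root, form the *comb* of $v$.
- On the arm of a reader $z$, the *query node* $(z,j)$ is at radius $2(m+1-j)$.
- The *wire* of an edge $e$ lies in the half-plane $\theta_e$. It runs horizontally from one port to radius $r_e$, vertically to the height of the other port, and horizontally back. Choose $r_e$ so that the path between the two roots through this wire has length $4m$. The vertical parts of that path have even total length at most $2m$, so $r_e$ is an integer in $[m,2m]$.

These paths define a fixed graph of maximum degree three, whose nodes we number once and for all.

The angles are all distinct with probability at least $1-(2ND)^2/(2K)=0.99$. In that case the nodes are at least $1$ apart. Indeed, the vertical part of a wire is at distance at least $m\sin(2\pi/K)\ge2$ from every other half-plane. The remaining parts of different wires, combs, and reader arms differ in height by at least $2$. Nodes within one half-plane, or on the axis, occupy distinct integer points.

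**Features.** The hub and arm of $p$ have frame $Z(\theta_p)$, and the interior of wire $e$ has frame $Z(\theta_e)$. Tooth $j$ of store $v$ holds a block $f_{v,j}\in\{0,1\}^{\mathbb Z_K}$. Its $t$-th node has frame $Z(\theta_v+t)$ and feature $f_{v,j}(\theta_v+t)$. Other nodes have feature $0$. Write $f_v=(f_{v,1},\dots,f_{v,m})$.

Edge features mark the tooth edges and give every edge a direction. Edges point down the teeth, inward along store arms, down store hubs, along wires toward readers, up reader hubs, and outward along reader arms.

**Labels.** Under the *null law* $\mathbb P_0$, all angles and data bits are independent and uniform. For a reader $z$, an index $j$, and a bit $\sigma$, the *planted law* has density

$$\Lambda=\prod_{u\in\mathbb Z_K}\Big(1+\gamma\,(-1)^{\sigma+\sum_{v\sim z}f_{v,j}(u)}\Big),\qquad\gamma=0.98, \tag{4}$$

with respect to $\mathbb P_0$. Under it, the $K$ parities $\bigoplus_{v\sim z}f_{v,j}(u)$ independently equal $\sigma$ with probability $0.99$.

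To sample the task, draw $z,j,\sigma$ uniformly, sample the planted law conditioned on distinct angles, and apply a uniform rotation $R$. The scored node is $(z,j)$. The label $y$ is the majority of the $K$ parities, with ties sent to $0$. Each parity combines nodes with equal frames, so $y$ is an invariant function of $(X,i)$. By Hoeffding's inequality, $\Pr(y\ne\sigma)\le0.01$. The loss is the zero–one loss after thresholding the output at $1/2$.

### B.2 The Unconstrained Network

Let $(o_1,o_2,o_3)$ be the first row of a node's frame. *Select* the node if $o_1\tan(\pi/K)-|o_2|>0$. For the frame $RZ(u)$ we have $(o_1,o_2)=s(\cos\varphi,\sin\varphi)$. Here $s$ is the horizontal length of the uniform unit vector $R^\top(1,0,0)^\top$, and $\varphi\in[-\pi,\pi]$ is its azimuth minus $2\pi u/K$. The test quantity equals

$$s\,\sin(\pi/K-|\varphi|)/\cos(\pi/K).$$

With probability at least $0.99$, we have $s\ge1/20$ and the azimuth is at least $\pi/(200K)$ from every odd multiple of $\pi/K$. Then exactly one direction $u^*$, depending only on $R$, is selected in every tooth, and all tests have margin at least $1/(2000K)$. As $L\ge8000K$, a ReLU ramp performs these tests exactly under perturbations of size $1/L$.

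Each node keeps two bits, restored by thresholding in every layer. The first is fixed, and equals the node's feature if the node is selected and $0$ otherwise. The second is a working bit, initially equal to the first.

For $K$ layers, each node replaces its working bit by the XOR of its fixed bit and the working bit arriving along a tooth edge, if any. Base $(v,j)$ then holds $f_{v,j}(u^*)$, and all other nodes outside the teeth hold $0$.

For the next $6m+2$ layers, each node replaces its working bit by the XOR of those arriving along non-tooth edges. There is a directed path from base $(v,j')$ to query node $(z,j)$ exactly when $v\sim z$. It is unique and has length $2j'+4m+2(m+1-j)$, which equals $6m+2$ exactly when $j'=j$. Hence node $(z,j)$ ends with $\bigoplus_{v\sim z}f_{v,j}(u^*)$.

This takes constant width and $K+6m+2\le L$ layers, and we pad the depth to $L$. An error requires a failed margin, a parity different from $\sigma$ at $u^*$, or $y\ne\sigma$. So the risk is at most $0.03$, which proves part 1.

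### B.3 What a Store Reveals

Fix an equivariant network of depth $T\le\alpha L$, width $W$, and precision $b$. Then $T+1\le10\alpha m$. Put

$$\beta=4bW,\qquad q=18000\,\alpha\beta,\qquad J=420q^2.$$

We assume that $D\ge6400J$ and will show that the risk is at least $0.45$.

The ball of radius $2^b$ in the state space has a $2^{-b}$-net of size at most $(1+2^{2b+1})^W\le2^\beta$. Whenever node $i$ computes a state $h$, let its *symbol* be the net point nearest to $\rho_t(O_i)^{-1}h$, with a fixed rule for ties. Replace $h$ by $\rho_t(O_i)$ times this symbol. On a structure, this is a $b$-run. The procedure is also defined when angles coincide. By equivariance, its symbols and outputs do not change when the input is rotated. We therefore omit $R$, and until the last step we do not condition on distinct angles.

The comb of $v$ meets the rest of the graph in one edge. Let $\tau_v$ list the symbols at its two ends at times $0,\dots,T$, and let $\tau=(\tau_v)_v$. All data lie in the combs, so $(\Theta,\tau)$ determines every query output.

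Let $A_v$ be the set of values of $f_v$ for which the comb, when fed the root symbols listed in $\tau_v$, produces the other symbols listed there. This set depends only on $(\theta_v,\tau_v)$. By induction on time, for given $\Theta$, the data that produce an attainable $\tau$ form exactly the product $\prod_vA_v$. So under $\mathbb P_0$, given $(\Theta,\tau)$, the $f_v$ are independent and uniform on the sets $A_v$.

**Lemma 3.** *For each $j$ there are a function $Y_j$ of $(\Theta,f)$ that determines $(\Theta,\tau)$, distributions $\nu_{v,j}$ on $\{0,1\}^{\mathbb Z_K}$, and numbers $d_{v,j}\ge0$, such that:*

1. *under $\mathbb P_0$, given $Y_j$, the blocks $f_{v,j}$ are independent with laws $\nu_{v,j}$;*
2. *$2^K\max\nu_{v,j}\le2^{d_{v,j}}$, and $\frac1m\sum_j\mathbb E_0\,d_{v,j}\le45\alpha\beta$ for each $v$;*
3. *$\nu_{v,j}$ and $d_{v,j}$ are functions of $(\theta_v,\tau_v,f_v)$. Rotating the input by $Z(1)$ fixes $d_{v,j}$ and shifts the coordinates of $\nu_{v,j}$ by one.*

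*Proof.* Fix $\Theta$ and the data of the other stores. Then $\tau_v$ partitions the values of $f_v$ into at most $2^{2\beta(T+1)}$ cells, each contained in the corresponding $A_v$. The entropy of this partition is at most $2\beta(T+1)$, so

$$\mathbb E_0\log(2^{Km}/|A_v|)\le20\alpha\beta m.$$

Let $\mu_{v,j}$ be the law of block $j$ under the uniform law on $A_v$, given the actual earlier blocks. Put $\ell_{v,j}=\log(2^K\mu_{v,j}(f_{v,j}))$. The chain rule gives $\sum_j\ell_{v,j}=\log(2^{Km}/|A_v|)$.

Define the *level* $\lambda_{v,j}=\max(0,\lceil\ell_{v,j}\rceil)$. Since $x\log(1/x)\le1$ on $[0,1]$, the negative part of $\ell_{v,j}$ has mean at most $1$. Hence $\mathbb E_0\lambda_{v,j}\le\mathbb E_0\ell_{v,j}+2$.

Let $Y_j$ consist of $\Theta$, $\tau$, all blocks of index less than $j$, and the levels $(\lambda_{v,j})_v$. Let $\pi_{v,j}$ be the $\mu_{v,j}$-probability of the observed level, and let $\nu_{v,j}$ be $\mu_{v,j}$ conditioned on that level. Given $(\Theta,\tau)$, each added condition involves only one store. This proves (1).

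Put $d_{v,j}=\lambda_{v,j}+\log(1/\pi_{v,j})$, which gives the pointwise bound in (2). A nonnegative integer variable $\lambda$ has entropy at most $\mathbb E\lambda+1$, by comparison with the distribution $2^{-\lambda-1}$. Therefore $\mathbb E_0d_{v,j}\le2\mathbb E_0\ell_{v,j}+5$, whose average over $j$ is at most $40\alpha\beta+5$. This proves (2).

Rotation by $Z(1)$ adds one to all angles, shifts all blocks by one, and fixes all symbols. It thus shifts $A_v$, $\mu_{v,j}$, and $\nu_{v,j}$, and fixes the level and its probability. This proves (3). ∎

Fix $j$ and drop it from the notation. Call a store $v$ *good* if $d_v\le q$. For $S\subseteq\mathbb Z_K$, write $\hat\nu_v(S)=\mathbb E_{x\sim\nu_v}(-1)^{\sum_{u\in S}x(u)}$. For good $v$, let $U_v$ be the union of all $S$ with $|S|\le70q$ and $|\hat\nu_v(S)|\ge1/2$. For other $v$, let $U_v$ be empty.

**Lemma 4.** *Always $|U_v|\le J$.*

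*Proof.* We use the entropy proof of Chang's lemma (Impagliazzo et al., 2014). Let $v$ be good. Among the sets defining $U_v$, choose a maximal family $S_1,\dots,S_t$ that is linearly independent over $\mathbb F_2$, and extend it to a basis of $\mathbb F_2^K$. Under $\nu_v$, the parity on each $S_l$ has entropy at most that of a coin with success probability $1/4$, which is less than $5/6$. So the entropy of $\nu_v$ is at most $K-t/6$. It is also at least $K-q$, so $t\le6q$. Every set defining $U_v$ is an $\mathbb F_2$-sum of some $S_l$ and so lies in their union. Hence $|U_v|\le6q\cdot70q$. ∎

### B.4 Stores Cannot Agree on a Direction

**Lemma 5.** *Under $\mathbb P_0$, for a uniform reader $z$, the probability that some $u$ lies in $U_v$ for at least $D/4$ stores $v\sim z$ is at most $16J^2/K+64J/D$.*

*Proof.* Fix $u$, and let $I_v$ be the indicator of $u\in U_v$. Rotation by $Z(1)$ preserves $\mathbb P_0$ and shifts $U_v$. So $\mathbb E_0I_v$ does not depend on $u$, and Lemma 4 gives $\mathbb E_0I_v\le J/K$.

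Group the randomness into independent variables $\omega_p$, one for each vertex of $H$. A reader owns its angle. A store owns its angle, its data, and the angles of its wires. The list $\tau_v$ depends only on inputs within $T+1\le10\alpha m$ hops of the root of $v$. Every wire has length at least $2m$, so a path of this length crosses at most $5\alpha$ whole wires. Thus $I_v$ depends only on the $\omega_p$ with $\operatorname{dist}_H(p,v)\le5\alpha+1$.

Consider the martingale differences

$$\Delta_p(v)=\mathbb E_0[I_v\mid\omega_{\le p}]-\mathbb E_0[I_v\mid\omega_{<p}].$$

The function $\Delta_p$ vanishes at distance more than $5\alpha+1$ from $p$. By the girth bound, the ball of radius $5\alpha+2$ around $p$ induces a tree. The adjacency matrix of this tree is $\Pi+\Pi^\top$, where $\Pi$ copies each value from parent to children and has norm at most $\sqrt D$. Consequently

$$\sum_z\Big(\sum_{v\sim z}\Delta_p(v)\Big)^2\le4D\sum_v\Delta_p(v)^2.$$

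Take expectations and sum over $p$. By orthogonality of martingale differences,

$$\sum_z\operatorname{Var}_0\Big(\sum_{v\sim z}I_v\Big)\le4D\sum_v\operatorname{Var}_0(I_v)\le4DNJ/K.$$

For uniform $z$, the second moment of $\sum_{v\sim z}I_v$ is therefore at most $(DJ/K)^2+4DJ/K$. Apply Markov's inequality at $(D/4)^2$ and sum over the $K$ directions. ∎

### B.5 Proof of Theorem 2

Call $(z,j)$ *typical* if at most $D/4$ stores adjacent to $z$ are not good, and every direction lies in $U_v$ for fewer than $D/4$ of the stores adjacent to $z$. By Lemma 3, Markov's inequality, and Lemma 5, a uniform pair $(z,j)$ is atypical under $\mathbb P_0$ with probability at most

$$\frac{4\cdot45\alpha\beta}{q}+\frac{64J}{D}+\frac{16J^2}{K}\le0.021.$$

Expanding (4) and using the conditional independence in Lemma 3,

$$\big|\mathbb E_0[\Lambda\mid Y_j]-1\big|\le\sum_{S\ne\emptyset}\gamma^{|S|}\prod_{v\sim z}|\hat\nu_v(S)|. \tag{5}$$

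Suppose $(z,j)$ is typical, and fix two good stores $v_1,v_2\sim z$. We claim that each term of (5) is at most $2^{-2q}|\hat\nu_{v_1}(S)\hat\nu_{v_2}(S)|$.

- If $|S|>70q$, this follows from $\gamma^{70}<1/4$.
- If $1\le|S|\le70q$, choose $u\in S$. Every good store with $|\hat\nu_v(S)|\ge1/2$ has $u\in U_v$. Hence more than $D/2$ stores $v\sim z$ have $|\hat\nu_v(S)|<1/2$. At least $D/2-2\ge2q$ of them differ from $v_1$ and $v_2$.

For a good store, Parseval's identity gives $\sum_S\hat\nu_v(S)^2=2^K\sum_x\nu_v(x)^2\le2^q$. By Cauchy–Schwarz, (5) is at most $2^{-q}$.

The total variation distance between the planted and null laws of $Y_j$ equals $\mathbb E_0(1-\mathbb E_0[\Lambda\mid Y_j])_+$. Its average over $z,j,\sigma$ is therefore at most $0.021+2^{-q}<0.03$. The query output is a function of $Y_j$. Under the null law, the resulting prediction differs from an independent uniform $\sigma$ with probability $1/2$. Under the planted law it therefore differs from $\sigma$ with probability at least $0.47$. Conditioning on distinct angles and replacing $\sigma$ by $y$ each change this probability by at most $0.01$. So the risk is at least $0.45$.

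A smaller risk thus forces $D<6400J=O((\alpha Wb)^2)$. Since $D\ge\frac12L^{1/(60\alpha)}$, part 2 follows. ∎

## Appendix C: Additional Results

### C.1 Proof of Corollary 3

For the upper bound, apply Theorem 1 with $\epsilon=0.1$, $\Gamma=(3rL)^3$, and $k=P^{1/3}$. The depth is $O(L(1+\log L/\log P))$. Since $b\ge\log L$ and $wb\le\sqrt P$, the number of bits per node is

$$O(kwb\log^2P)=O(P^{5/6}\log^2P).$$

This is at most $P$ for large $L$, because $P\ge\log^2L$.

For the lower bound, first note that $T^*\ge L$. Indeed, an unconstrained network of constant width can carry a uniform bit along a path of $L$ edges, and no network of smaller depth can predict it at the far end. Now put $\alpha=\lceil T^*/L\rceil\le2T^*/L$. Theorem 2 gives $P\ge cL^{1/(120\alpha)}/\alpha$. If $\alpha\le\log L$, then $L^{1/(120\alpha)}\le P^3$ for large $L$, so $\alpha\ge\log L/(360\log P)$. The same inequality is immediate if $\alpha>\log L$. Together with $T^*\ge L$, this proves the claim.

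The upper bound uses a GVP-GNN and the lower bound covers all equivariant networks, so both versions of the corollary follow. ∎

### C.2 Structures with Overlapping Nodes

Drop the requirement that nodes be at least $1$ apart. In Appendix B, take $D=\lfloor\sqrt L/200\rfloor$ and $K=2D^2$. Start all store hubs at height $0$ and all reader hubs at height $2D+K+2$, keeping their nodes distinct in the graph. Do not condition on distinct angles.

The total height is then at most $m$ however large $N$ is, so $H$ may have girth $10\alpha+6$ for any $\alpha$. The remaining arguments use only $D\ge500$, $K\ge D^2$, $L\ge8000K$, and the stated path lengths, and the case $D<500$ is again trivial. They show that risk below $0.45$ forces $D=O((\alpha Wb)^2)$, that is, $\alpha Wb\ge cL^{1/4}$. ∎
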